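# NORMAL APPROXIMATION FOR LOCAL PARTIAL LIKELIHOOD INTENSITY ESTIMATORS WHEN THE EXPOSURE HAS NO LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen (2011) proved that the maximum local partial likelihood estimators of a positive intensity function and its derivatives are asymptotically normal when the normalized exposure has a deterministic continuous limit. We study these estimators without that assumption. They are centered at the best local polynomial approximation to the intensity, and distance from normality is measured by smooth test functions. A finite sample bound extends Chen's theorem to random exposure levels and supplies a rate. Our main result allows any predictable exposure and any Lipschitz kernel. It bounds the squared distance from normality, integrated over the windows preceded by adequate exposure and summed over all dyadic bandwidths, apart from terms due to small counts and to the variation of the intensity. For exposures between constant multiples of $n$ the bound is free of $n$. For a continuous intensity, normality then holds at most times and most bandwidths, however the exposure reacts to past events. We show that this square summability cannot be improved. For such exposures we also obtain simultaneous bands for the local approximation, and a bandwidth selector whose undersmoothed intervals cover a smooth intensity on asymptotically the nominal fraction of the time axis.

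*Key words and phrases:* Asymptotic normality, bandwidth selection, confidence band, counting process, feedback, intensity function, local likelihood, martingale, multiplicative intensity model, selective prediction.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978), events occur at rate $Y(t)\alpha(t)$, where $Y$ is an observed exposure process and $\alpha$ is an unknown function. The model lets $Y$ depend on the past in any way, but the distribution theory for estimators of $\alpha$ is less general. Ramlau-Hansen (1983) proved asymptotic normality for kernel estimators. Hjort (1993) treated local likelihood, and Nielsen and Tanggaard (2001) and Chen, Yip, and Lam (2011) treated local polynomial methods. Chen (2011) introduced the maximum local partial likelihood estimator (MLPLE) of $\alpha$ and its derivatives. His Theorem 4.2 gives its normal limit and justifies its sandwich variance estimator when, for constants $a_n\to\infty$,

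$$Y^{(n)}/a_n^2\to y\quad\text{in probability, uniformly near }t,\tag{1.1}$$

with $y$ deterministic, and positive and continuous at $t$. More recently, Deschatre (2018) gave oracle inequalities for processes that are Poisson given an exogenous covariate. Breuil and Kaakaï (2025) studied associated kernels, and Bladt and Lemvig (2026) proved normal limits for occurrence/exposure rates, both for independent individuals.

Assumptions like (1.1) come from the martingale central limit theorem, whose quantitative forms also require a nearly constant predictable variation (Haeusler (1988); Fan and Shao (2018)). In stochastic regression, normality can fail without such stability (Lai and Wei (1982)), and a common remedy is to change the estimator (Hadad et al. (2021); Bibaut and Kallus (2024)). We know of no normal approximation for the MLPLE that covers even the class of all predictable exposures with $n\le Y\le 2n$.

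In this paper we keep the estimator and its standard error, and drop (1.1). Feedback can destroy normality at any prescribed bandwidth, but only at a limited number of scales at once. When $Y$ lies between constant multiples of $n$, the root mean square (over time) departures from normality at the dyadic bandwidths form a sequence of bounded $\ell^2$ norm, apart from explicit errors due to small counts and to the variation of $\alpha$. Conversely, every sequence in the unit ball of $\ell^2$ is a lower bound for these departures under some such exposure, up to a constant factor and the small count error.

The idea that a bounded sequence is predictable on most windows is due to Drucker (2013). Qiao and Valiant (2019) showed that his bound is sharp, using a sequence that fluctuates at every scale. We need a relative error version of their upper bound, for unbounded exposures with gaps. Our converse needs a different construction, because fluctuations of the exposure that are independent of the event noise do not disturb the normal limit.

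Section 2 describes the model and Section 3 the estimator. Section 4 contains the bound for a single window, the main theorem, its converse, and a simultaneous bound. A bandwidth selector is given in Section 5, and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. Multiplicative Intensity Model with General Exposure

Let $N$ be a counting process on $[0,1]$ with intensity process $Y(s)\alpha(s)$, relative to a filtration $\{\mathcal F_s\}$ satisfying the usual conditions. The exposure $Y$ is nonnegative and predictable, and $\int_0^1Y\,ds<\infty$ almost surely. The deterministic function $\alpha$ is measurable, bounded, and bounded away from zero. For results at one point, these bounds are needed only near that point. Put $M(s)=N(s)-\int_0^sY\alpha\,dr$. For bounded predictable $h$, the integral $\int h\,dM$ is a locally square integrable martingale with predictable variation $\int h^2\alpha Y\,ds$.

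Let $Z$ be standard normal, with distribution function $\Phi$. Let $\mathcal C$ be the class of $C^3$ functions that are bounded by 1 in absolute value, together with their first three derivatives. We use the distance

$$d(T)=\sup_{f\in\mathcal C}|Ef(T)-Ef(Z)|.$$

Smoothing an indicator shows that $\sup_x|\Pr(T\le x)-\Phi(x)|\le Cd(T)^{1/4}$.

Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Definition of the Estimator and Its Studentized Error

Fix a degree $p\ge0$, a point $t\in[0,1]$, and a bandwidth $0<b\le1/2$. Let $W=[t-b,t+b]\cap[0,1]$ be the window, and let $\mathcal G=\mathcal F_{\min W}$. Write

$$u=(s-t)/b,\qquad g=(1,u,\dots,u^p)^\top,\qquad \omega(s)=K(u)w(s)1_W(s).$$

Here $K:[-1,1]\to[0,1]$ is a measurable kernel and $w$ is a predictable weight with values in $[0,1]$. The estimator $\hat\theta$ maximizes the concave function

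$$\ell(\theta)=\int\omega\{\log(g^\top\theta)\,dN-g^\top\theta\,Y\,ds\}\tag{3.1}$$

over the $\theta$ for which $g^\top\theta>0$ on $W$. The estimate of $\alpha^{(\nu)}(t)$ is $\nu!\,b^{-\nu}\hat\theta_\nu$, for $\nu=0,\dots,p$. The sandwich variance estimator is

$$\hat\Sigma=\hat I^{-1}\hat S\hat I^{-1},\qquad \hat I=\int\frac{\omega gg^\top}{(g^\top\hat\theta)^2}\,dN,\qquad \hat S=\int\frac{\omega^2gg^\top}{(g^\top\hat\theta)^2}\,dN.$$

Multiplying $K$ or $w$ by a positive constant changes neither $\hat\theta$ nor $\hat\Sigma$. Chen's MLPLE, in rescaled coordinates, has $w$ proportional to $1\{Y>0\}/Y$. When $Y\ge n$ we take this weight to be $n/Y$. The choice $w=1$ gives a local likelihood of the kind studied by Hjort (1993).

Let $\theta^*$ maximize the function $\ell^*$ obtained from (3.1) by replacing $dN$ with $\alpha Y\,ds$. Then $g^\top\theta^*$ is the best local polynomial approximation to $\alpha$ in a weighted Kullback–Leibler sense. For a deterministic vector $\mathbf c\ne0$, the studentized error is

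$$T_{\mathbf c}=T_{\mathbf c}(t,b)=\frac{\mathbf c^\top(\hat\theta-\theta^*)}{(\mathbf c^\top\hat\Sigma\mathbf c)^{1/2}}.$$

We set $T_{\mathbf c}=0$ unless both maximizers exist uniquely and $\hat\Sigma$ is positive definite. Centering at $\theta^*$ separates normality from smoothing bias. The bias is treated in Corollary 4.2 and Theorem 5.1.

## 4. Properties of the Estimator

The following conditions are used in different combinations.

- C1. (Reference polynomial). The deterministic polynomial $P=g^\top\theta_P$ satisfies $\alpha(t)/2\le P\le2\alpha(t)$ on $W$.
- C2. (Well conditioned matrices). The random symmetric matrices $A_0$ and $B_0$ are positive definite, with condition numbers at most $\kappa$.
- C3. (Lipschitz kernel). The kernel $K$ is Lipschitz on $[-1,1]$ and is not identically zero.
- C4. (Exposure of order $n$). We have $n\le Y\le\kappa n$ for a constant $\kappa$, and either $w=1$ or $w=n/Y$.

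Under C1 and C2, define

$$A=\int\frac{\omega gg^\top}{P}Y\,ds,\qquad B=\int\frac{\omega^2gg^\top}{P}Y\,ds,\qquad\Sigma_0=A_0^{-1}B_0A_0^{-1},$$

$$\delta=\frac{\|A-A_0\|}{\|A_0\|}+\frac{\|B-B_0\|}{\|B_0\|},\qquad v=\alpha(t)^2\|B_0\|,\qquad\varepsilon_P=\sup_W\Big|\frac\alpha P-1\Big|.$$

Thus $\delta$ is the error of $(A_0,B_0)$ as a forecast of $(A,B)$, and $v$ is an effective number of events in the window. In the proofs we also use

$$U_k=\sup_s\Big|\int_0^s\omega^k\,dM\Big|,\qquad\eta=\delta+\varepsilon_P+\frac{U_1+U_2}{v},$$

$$\xi=\int\frac{\omega g}{P}\,dM,\qquad X_{\mathbf c}=\frac{\mathbf c^\top A_0^{-1}\xi}{(\mathbf c^\top\Sigma_0\mathbf c)^{1/2}}.$$

Finally, $\Gamma_k=\int K^kgg^\top du$ for $k=1,2$, where the integral is over the values taken by $u$ on $W$.

### 4.1. Normal approximation on a given window

**Theorem 4.1 (Finite sample bound).** *Assume C1 and C2, with $A_0$ and $B_0$ measurable with respect to $\mathcal G$. Put*

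$$\rho=\{E(\delta^2\wedge1\mid\mathcal G)\}^{1/2}+v^{-1/2}+\varepsilon_P.$$

*There is a $C$ depending only on $p$ and $\kappa$ such that, for all $f\in\mathcal C$ and $\mathbf c\neq0$,*

$$|E\{f(T_{\mathbf c})\mid\mathcal G\}-Ef(Z)|\le C\rho\quad\text{almost surely}.$$

For example, consider $n$ independent and identically distributed right censored lifetimes, whose probability of being at risk is bounded away from zero near $t$. Assume that $\Gamma_1$ is positive definite and that $\alpha$ has $p+1$ derivatives at $t$. Take $w=1$, $A_0=EA$, $B_0=EB$, and let $P$ be the Taylor polynomial. Then $E\delta^2=O(1/n)$, so $d(T_{\mathbf c})=O\{(nb)^{-1/2}\}$ throughout Chen's bandwidth range $nb^{2p+3}=O(1)$.

**Proof of Theorem 4.1.** Replacing $(Y,\alpha,P)$ by $(\alpha(t)Y,\alpha/\alpha(t),P/\alpha(t))$, and multiplying $A_0$ and $B_0$ by $\alpha(t)^2$, leaves $T_{\mathbf c}$, $X_{\mathbf c}$, $\eta$ and $\rho$ unchanged. So we take $\alpha(t)=1$. The claim is trivial where $\rho>1$. In particular we may assume $\varepsilon_P\le1$, so that $\alpha\le4$ on $W$.

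On $\{\delta\le1\}$ we have $\int\omega^2Y\,ds\le2\|B\|\le4v$. Stop the martingales $\int\omega^k dM$ when $\int\omega^2Y\,ds$ reaches $5v$. Since $\omega\le1$, Doob's inequality gives

$$E(U_k^2\,1\{\delta\le1\}\mid\mathcal G)\le80v,\qquad k=1,2.\tag{4.1}$$

Consequently

$$E(\eta^2\wedge1\mid\mathcal G)\le C\rho^2.\tag{4.2}$$

Lemma A.1 gives $|T_{\mathbf c}-X_{\mathbf c}|\le C\eta U_1/\sqrt v$ on $\{\eta\le\eta_0\}$, where $\eta_0\le1$ is a constant. By (4.1), (4.2) and the Cauchy–Schwarz inequality,

$$E(|T_{\mathbf c}-X_{\mathbf c}|\wedge2\mid\mathcal G)\le2\Pr(\eta>\eta_0\mid\mathcal G)+C\rho\le C(\rho^2+\rho).$$

With $z=A_0^{-1}\mathbf c$, we have $X_{\mathbf c}=\int h\,dM$ for the predictable process

$$h=\frac{\omega z^\top g}{P\,(z^\top B_0z)^{1/2}},\qquad |h|\le Cv^{-1/2}.$$

Moreover $\int h^2PY\,ds=z^\top Bz/z^\top B_0z$, which differs from 1 by at most $\kappa\delta$. Hence $|\int h^2\alpha Y\,ds-1|\le C(\delta+\varepsilon_P)$. Lemma A.2 now gives $|E\{f(X_{\mathbf c})\mid\mathcal G\}-Ef(Z)|\le C\rho$, and the theorem follows. ∎

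**Corollary 4.2 (Random exposure levels).** *Consider a sequence of models with $\alpha$ and $t\in[0,1]$ fixed and $b\to0$. Let $\alpha$ be continuous at $t$ and let $\Gamma_1$ be positive definite. Suppose there are $\mathcal G$-measurable $y_n>0$ such that, in probability,*

$$y_nb\to\infty,\qquad \sup_W|Y/y_n-1|\to0.$$

*Put $\Omega=\alpha(t)\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}$. Then, both for Chen's weight and for $w=1$,*

$$(y_nb)^{1/2}(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Omega),\qquad y_nb\,\hat\Sigma\xrightarrow{P}\Omega.$$

*If $\alpha$ has $p+1$ derivatives at $t$, and $P$ is its Taylor polynomial of degree $p$, then*

$$\theta^*=\theta_P+b^{p+1}\Big\{\frac{\alpha^{(p+1)}(t)}{(p+1)!}\,\Gamma_1^{-1}\int Kgu^{p+1}du+o_P(1)\Big\}.$$

Theorem 4.2 of Chen (2011) is the case $y_n=a_n^2y(t)$ with $a_n^2b^{2p+3}=O(1)$. His requirement $a_n^2b^{2p+1}\to\infty$ is weakened to $a_n^2b\to\infty$. At an interior point one may also take $y_n=Y(t-b)$, so the level of the exposure need not converge.

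**Proof of Corollary 4.2.** For Chen's estimator use $w=\min\{1,y_n/(2Y)\}$ after time $\min W$. With probability tending to one, this is proportional to $1/Y$ on the window. Let $w_0=1/2$ in this case, and $w_0=1$ when $w=1$. Take

$$A_0=w_0y_nb\,\Gamma_1/\alpha(t),\qquad B_0=w_0^2y_nb\,\Gamma_2/\alpha(t),$$

so that $\Sigma_0=\Omega/(y_nb)$. Let $P$ be the constant $\alpha(t)$ or, for the last claim, the Taylor polynomial. Then $\delta$ and $\rho$ tend to zero in probability, and so does $\eta$ by (4.2).

Theorem 4.1 gives $T_{\mathbf c}\to Z$ in distribution, and Lemma A.1(i) gives the limit of $y_nb\hat\Sigma$. The joint limit follows by the Cramér–Wold device. For the last claim, insert Taylor's expansion of $\alpha-P$ into Lemma A.1(ii), and note that $\varepsilon_P=O(b^{p+1})$. ∎

### 4.2. Arbitrary predictable exposure

We now make no assumption on the local behavior of $Y$. Fix $b_0\le1/6$ and let $b_j=2^{-j}b_0$. For $t\in\mathcal T_b=[2b,1-b]$, the weighted exposure just before the window is measured by

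$$L_k(t,b)=\frac1b\int_{t-2b}^{t-b}w^kY\,ds,\qquad k=1,2.$$

No normal approximation is possible where there are no data. We therefore fix a level $\lambda>0$ and work on the observable event $Q=Q(t,b)=\{L_2(t,b)\ge\lambda\}$. Define

$$D(t,b)=\sup_{\mathbf c\ne0}\ \sup_{f\in\mathcal C}\big|E[\{f(T_{\mathbf c})-Ef(Z)\}1_Q]\big|,$$

$$r(b)=\frac1{(\lambda b\inf\alpha)^{1/2}}+\sup_{|s-s'|\le b}\Big|\frac{\alpha(s)}{\alpha(s')}-1\Big|,\qquad\bar Y=\int_0^1wY\,ds.$$

**Theorem 4.3 (Square summability).** *Under C3 there is a $C$, depending only on $p$ and $K$, such that for every predictable exposure $Y$, every weight $w$, and every $\lambda>0$,*

$$\sum_{j=0}^\infty\int_{\mathcal T_{b_j}}\{D(t,b_j)-Cr(b_j)\}_+^2\,dt\le C\,E\log\Big(1+\frac{\bar Y}\lambda\Big).\tag{4.3}$$

The exposure may be unbounded, may vanish on random sets, and may react to past events.

Under C4 we can take $\lambda=n/\kappa$. Then $Q$ always occurs, $D(t,b)=\sup_{\mathbf c}d(T_{\mathbf c})$, and the right side of (4.3) is at most $C\log(1+\kappa^2)$ for every $n$. In particular,

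$$\Big\{\frac1J\sum_{j<J}\int_{\mathcal T_{b_j}}D(t,b_j)^2dt\Big\}^{1/2}\le C\Big\{\frac{\log(1+\kappa^2)}J\Big\}^{1/2}+C\max_{j<J}r(b_j).\tag{4.4}$$

For continuous $\alpha$, this tends to zero when $b_0\to0$, $nb_{J-1}\to\infty$, and $J\to\infty$, however slowly.

**Proof of Theorem 4.3.** By C3, the matrices $\Gamma_1$ and $\Gamma_2$ are positive definite. The variables $L_k$ and the event $Q$ are $\mathcal G$-measurable, and $L_1\ge L_2\ge\lambda$ on $Q$. Take $P\equiv\alpha(t)$. On $Q$ take

$$A_0=bL_1\Gamma_1/\alpha(t),\qquad B_0=bL_2\Gamma_2/\alpha(t),$$

and off $Q$ take identity matrices. On $Q$ we then have $v\ge c\alpha(t)\lambda b$ and

$$\delta=\delta(t,b)=\sum_{k=1}^2\frac1{\|\Gamma_k\|}\Big\|\frac1{bL_k}\int\omega^kgg^\top Y\,ds-\Gamma_k\Big\|.\tag{4.5}$$

Theorem 4.1 gives

$$1_Q\,|E\{f(T_{\mathbf c})\mid\mathcal G\}-Ef(Z)|\le C[E\{1_Q(\delta^2\wedge1)\mid\mathcal G\}]^{1/2}+Cr(b).\tag{4.6}$$

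Taking expectations and using Jensen's inequality,

$$\{D(t,b)-Cr(b)\}_+^2\le CE\{1_Q(\delta^2\wedge1)\}.$$

Each entry of the $k$th matrix difference in (4.5) is a quantity $\Delta(t,b)$ as in Lemma A.3. Here $y=w^kY1_{[0,1]}$, and $\phi(u)=K(u)^ku^i$ for some $i\le2p$. Since $\int y\le\bar Y$, that lemma shows that, path by path,

$$\sum_{j\ge0}R(b_j)\le C\log\Big(1+\frac{\bar Y}\lambda\Big),\qquad\text{where } R(b)=\int_{\mathcal T_b}1_Q(\delta^2\wedge1)\,dt.\tag{4.7}$$

Taking the expectation of (4.7) completes the proof. ∎

### 4.3. Sharpness of square summability

**Theorem 4.4 (Converse).** *Assume C3. Let $\alpha\equiv1$, use Chen's weight $w=n/Y$, and let $\mathbf c$ be the first column of $\Gamma_1$. There are $c,C>0$, depending only on $p$ and $K$, with the following property. Suppose that $nb_{J-1}\ge1$ and that $\beta_0,\dots,\beta_{J-1}\ge0$ satisfy $\sum\beta_j^2\le1$. Then there is a model with $n\le Y\le2n$ in which*

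$$d\{T_{\mathbf c}(t,b_j)\}\ge c\beta_j-C(nb_j)^{-1/2}\qquad\text{for all } j<J\text{ and all } t\in[b_j,1-b_j].$$

When $p=0$, or when $p=1$ and $K$ is symmetric, this $T_{\mathbf c}$ is the studentized estimator of $\alpha(t)$ itself. The case $J=1$ shows that, without a condition like (1.1), normality can fail at every interior point for any prescribed bandwidth sequence with $b\to0$ and $nb\to\infty$. The case $\beta_j=J^{-1/2}$ shows that the order $J^{-1/2}$ in (4.4) is exact when $nb_{J-1}/J\to\infty$.

**Proof of Theorem 4.4.** We first construct the model. For a small constant $\gamma>0$, put

$$k(x)=\gamma\sum_{i<J}\beta_ib_i^{-1/2}1\{0<x\le2b_i\}.$$

Then $\int k^2=2\gamma^2\sum_{i,i'}\beta_i\beta_{i'}2^{-|i-i'|/2}\le C\gamma^2$, and $\sup k\le C\gamma\sqrt n$. We take $\gamma$ so small that $\int k^2\le1$ and $\sup k\le\sqrt n$.

Let $\Pi$ be a unit rate Poisson process on $[0,1]\times[0,2n]$, with its natural filtration in the first coordinate. Let $N_0$ count the points with second coordinate at most $n$, and let $M_0(s)=N_0(s)-ns$. With $q=(1+\Phi)/2$, define

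$$\zeta(s)=n^{-1/2}\int_{[0,s)}k(s-r)\,dM_0(r),\qquad Y(s)=\frac n{q(\zeta(s))}.$$

Let $N$ count the points of $\Pi$ below the graph of $Y$. Then $Y$ is predictable, $n\le Y\le2n$, and $N$ has intensity $Y$. Also $w=q(\zeta)$ and $E\zeta(s)^2\le1$.

Fix $b=b_j$ and $t\in[b,1-b]$. Put $\bar\beta=\gamma\sum_i2^{-|i-j|/2}\beta_i$, so that

$$\gamma\beta_j\le\bar\beta\le C\gamma,\qquad\int_0^{2b}k=2\sqrt b\,\bar\beta.$$

Write $K_s=K((s-t)/b)$ for $s\in W$. The kernel is bounded below on some interval, and $k$ is nonincreasing on $(0,\infty)$. Hence

$$\int_W\!\int_WK_rK_s^2\,k(s-r)\,dr\,ds\ge cb\int_0^{2b}k\ge cb^{3/2}\bar\beta.\tag{4.8}$$

We next reduce $T_{\mathbf c}$ to a scalar ratio. Let

$$m=\int\omega^2Y\,ds=n\int_W K_s^2q(\zeta(s))\,ds,\qquad m_0=E(m\mid\mathcal G),$$

$$X=m_0^{-1/2}\int\omega\,dM,\qquad V=m/m_0.$$

Both $m$ and $m_0$ lie between constant multiples of $nb$, and $1/2\le V\le2$. Apply the pathwise Lemma A.1 with $P\equiv1$, $A_0=A=nb\Gamma_1$ and $B_0=B$. By the choice of $\mathbf c$, we have $X_{\mathbf c}=X/\sqrt V$. Since $\delta=\varepsilon_P=0$ and $E(U_1^2+U_2^2)\le Cnb$,

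$$E(|T_{\mathbf c}-X/\sqrt V|\wedge2)\le C(nb)^{-1/2}.\tag{4.9}$$

We now show that $X$ and $V$ are correlated. Let $\nabla_r$ denote the change caused by adding a point at $r\in W$ to $N_0$. Then

$$\nabla_rm=n\int_W K_s^2\{q(\zeta(s)+n^{-1/2}k(s-r))-q(\zeta(s))\}\,ds.$$

We have $0<q'\le1$ everywhere and $q'\ge c$ on $[-3,3]$. Therefore

$$c\sqrt n\int_W K_s^2k(s-r)1\{|\zeta(s)|\le2\}\,ds\le\nabla_rm\le2\bar\beta\sqrt{nb}.\tag{4.10}$$

Given $\mathcal G$, the restriction of $N_0$ to $W$ is Poisson with rate $n$. The Poincaré inequality and the Mecke equation (Last and Penrose (2017), Theorems 18.7 and 4.1) give

$$\operatorname{var}(m\mid\mathcal G)\le n\int_WE\{(\nabla_rm)^2\mid\mathcal G\}\,dr,$$

$$E\Big(m\int\omega\,dM_0\Bigm|\mathcal G\Big)=n\int_WE\{\omega(r)\nabla_rm\mid\mathcal G\}\,dr.$$

The second formula uses the fact that a point at $r$ does not affect $\omega(r)$. The integral $\int\omega\,d(M-M_0)$ has mean zero given $\mathcal G$ and the whole of $N_0$, so we may replace $M_0$ by $M$ in that formula. Also $E(X\mid\mathcal G)=0$, $\omega(r)\ge K_r/2$, and $\Pr(|\zeta(s)|\le2)\ge3/4$. Thus (4.8) and (4.10) yield

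$$E(V-1)^2\le C\bar\beta^2,\qquad E\{X(V-1)\}\ge c\bar\beta.\tag{4.11}$$

Finally we use the test function $\sin(zx)$ with $0<z\le1$. It belongs to $\mathcal C$, and $E\sin(zZ)=0$. Put $h=\omega/\sqrt{m_0}\le C(nb)^{-1/2}$, $X_s=\int_0^sh\,dM$ and $V_s=\int_0^sh^2Y\,dr\le2$. The exponential supermartingales of $\pm X_s$ give $Ee^{|X|}\le C$, so each moment of $X$ is bounded.

The drift of $\exp(izX_s+z^2V_s/2)$ is this bounded process times $(e^{izh}-1-izh+z^2h^2/2)Y$. Its integral is at most $C\sup h$ in modulus. Taking imaginary parts gives

$$|E\{\sin(zX)e^{z^2(V-1)/2}\}|\le C(nb)^{-1/2}.$$

By (4.11), it follows that $|E\sin(zX)|\le C\{z^3\bar\beta+(nb)^{-1/2}\}$. Taylor's formula and $|V-1|\le1$ give

$$\Big|\sin\frac{zX}{\sqrt V}-\sin(zX)+\frac z2X(V-1)\Big|\le Cz^3|X|^3|V-1|+C(1+X^2)|V-1|^{3/2}.$$

By Hölder's inequality and (4.11), the right side has mean at most $C(z^3\bar\beta+\bar\beta^{3/2})$. Combining these bounds with (4.9) and (4.11),

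$$|E\sin(zT_{\mathbf c})|\ge\bar\beta\,(cz-Cz^3-C\gamma^{1/2})-C(nb)^{-1/2}.$$

The constants do not depend on $z$ or $\gamma$. Choose first $z$ and then $\gamma$ so small that the factor in parentheses is positive. Since $\bar\beta\ge\gamma\beta_j$, the theorem follows. ∎

### 4.4. A simultaneous bound over times and bandwidths

Even where normality fails, feedback cannot raise the largest studentized error above the level $\{2\log(1/b)\}^{1/2}$, to first order. This level is the leading term in the bands of Bickel and Rosenblatt (1973) for independent data. The proof combines Lemma A.1 with a covering argument of the kind used for uniform in bandwidth results (Einmahl and Mason (2005)).

**Theorem 4.5 (Simultaneous bound).** *Assume C3 with $K(\pm1)=0$. Let $\alpha$ be continuous and $wY\le\kappa n$. Suppose that $b_-\le b_+\to0$ and $nb_-/\log(1/b_-)\to\infty$. Let $\mathcal W$ be the set of $(t,b)\in[0,1]\times[b_-,b_+]$ at which the smallest eigenvalue of $\int\omega^2gg^\top Y\,ds$ is at least $nb/\kappa$. For each $\epsilon>0$, with probability tending to one, $\hat\theta$ and $\theta^*$ exist throughout $\mathcal W$ and*

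$$|T_{\mathbf c}(t,b)|\le(1+\epsilon)\{2\log(1/b)\}^{1/2}\qquad\text{for all }(t,b)\in\mathcal W\text{ and all }\mathbf c\ne0.$$

If C4 holds and $K>0$ on $(-1,1)$, then after enlarging $\kappa$ the set $\mathcal W$ is the whole rectangle, including boundary times. The resulting band for $\theta^*$ is valid for any data-driven bandwidth in $[b_-,b_+]$.

**Proof of Theorem 4.5.** We use Lemma 2.1 of van de Geer (1995). For a locally square integrable martingale $X$ that starts at zero and has jumps bounded by $h_0$, it gives

$$\Pr(|X_s|\ge x\text{ and }\langle X\rangle_s\le y\text{ for some }s)\le2\exp\Big\{-\frac{x^2}{2(y+h_0x)}\Big\}.\tag{4.12}$$

Group the bandwidths into ranges $(h/2,h]$, with $h$ a power of $1/2$. Put $x_h=\{nh\log(1/h)\}^{1/2}$, and note that $x_h=o(nh)$ uniformly over the relevant $h$.

Apply (4.12) to $\int w^kdM$, $k=1,2$, on each dyadic interval of length $h$. For large $C$, its oscillation there exceeds $Cx_h$ with probability at most $2h^2$. These probabilities have sum $o(1)$ over all intervals and all $h$. Off the exceptional event, integration by parts gives

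$$\sup_s\Big|\int_0^s\phi\,w^k\,dM\Big|\le Cx_h\|\phi'\|_{L^1}\tag{4.13}$$

for every absolutely continuous $\phi$ on $\mathbb R$ supported in an interval of length $4h$. In particular, $U_k\le Cx_h$.

On $\mathcal W$ apply Lemma A.1 with $P\equiv\alpha(t)$, $A_0=A$ and $B_0=B$. As $A-B$ is positive semidefinite, the eigenvalues of both matrices are of order $nh$. Hence $\eta\to0$ uniformly, and

$$|T_{\mathbf c}|\le\{1+o(1)\}\frac{|\int\phi w\,dM|}{V(\phi)^{1/2}}+o\{\log^{1/2}(1/h)\},\qquad V(\phi)=\int\phi^2w^2\alpha Y\,ds.$$

Here $\phi(s)=K(u)z^\top g$ for some unit vector $z$, with $K$ extended by zero, and $cnh\le V(\phi)\le Cnh$.

Fix $\epsilon'\in(0,1)$. Translations and dilations are continuous in $L^1$, and $\|\phi'\|_{L^1}$ is scale invariant. By compactness there is a deterministic family of at most $C(\epsilon')/h$ such functions with the following property: for each $\phi$, some member $\psi$, centered within $h$ of $t$, has $\|\phi'-\psi'\|_{L^1}\le\epsilon'$. Then $|V(\phi)-V(\psi)|\le C\epsilon'nh$, and (4.13) gives $|\int(\phi-\psi)w\,dM|\le C\epsilon'x_h$.

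For each $\psi$ and each positive multiple $y\le Cnh$ of $\epsilon'nh$, (4.12) gives, for large $n$,

$$\Pr\Big[\Big|\int\psi w\,dM\Big|\ge(1+\epsilon')\{2y\log(1/h)\}^{1/2},\ V(\psi)\le y\Big]\le2h^{1+\epsilon'}.$$

The sum over $\psi$, $y$ and $h$ tends to zero. Taking the least $y\ge V(\psi)$ shows that, with probability tending to one, all the functions $\phi$ satisfy

$$\Big|\int\phi w\,dM\Big|\le(1+C\epsilon')\{2V(\phi)\log(1/h)\}^{1/2}.$$

Since $b\le h$ and $\epsilon'$ is arbitrary, the proof is complete. ∎

## 5. Data-Driven Bandwidth Selection

Theorem 4.3 does not say which bandwidths are good. However, the quantity $R(b)$ defined by (4.5) and (4.7) does not involve $\alpha$, and can be computed from the exposure and the weight. Let $\hat b$ be the largest minimizer of $R(b)$ over $b_0,\dots,b_{J-1}$. Although $\hat b$ depends on the whole record, the studentized errors at $\hat b$ have a nearly normal empirical distribution along the time axis.

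**Theorem 5.1 (Coverage after selection).** *Assume C3.*

*(i) For every predictable exposure, every $\lambda>0$, $f\in\mathcal C$ and $\mathbf c\ne0$,*

$$E\Big|\int_{\mathcal T_{\hat b}}1_{Q(t,\hat b)}[f\{T_{\mathbf c}(t,\hat b)\}-Ef(Z)]\,dt\Big|\le C\Big[\Big\{\frac{E\log(1+\bar Y/\lambda)}J\Big\}^{1/2}+\max_{j<J}r(b_j)+b_0^{1/4}\Big],$$

*where $C$ depends only on $p$ and $K$.*

*(ii) Assume also C4 and $\alpha\in C^{p+1}[0,1]$, and take $\lambda=n/\kappa$. Suppose that $J\to\infty$, $nb_{J-1}\to\infty$ and $nb_0^{2p+3}\to0$. For $0\le\nu\le p$ and $z>0$, the Lebesgue measure of the set of $t$ at which the interval*

$$\nu!\,\hat b^{-\nu}\big(\hat\theta_\nu\pm z\hat\Sigma_{\nu\nu}^{1/2}\big),$$

*computed at $(t,\hat b)$, contains $\alpha^{(\nu)}(t)$ converges in probability to $2\Phi(z)-1$.*

**Proof of Theorem 5.1.** Fix $b$. Put $H_t=1_Q\{f(T_{\mathbf c})-Ef(Z)\}$ and $H'_t=1_Q(\delta^2\wedge1)$. Both are bounded and $\mathcal F_{t+b}$-measurable. Using optional projections as jointly measurable versions of the conditional expectations, let

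$$S(b)=\int_{\mathcal T_b}\{H_t-E(H_t\mid\mathcal F_{t-b})\}\,dt,$$

and define $S'(b)$ from $H'$ in the same way. The integrands at times more than $2b$ apart are orthogonal, so $ES(b)^2+ES'(b)^2\le Cb$. Summing over the dyadic bandwidths gives

$$E\max_j\{|S(b_j)|+|S'(b_j)|\}\le Cb_0^{1/2}.$$

By (4.6) and the Cauchy–Schwarz inequality, almost surely for every $b=b_j$,

$$\Big|\int_{\mathcal T_b}H_t\,dt\Big|\le|S(b)|+C\{R(b)+|S'(b)|\}^{1/2}+Cr(b).$$

By (4.7), $R(\hat b)\le CJ^{-1}\log(1+\bar Y/\lambda)$. Taking $b=\hat b$ and then expectations proves (i).

In (ii), the event $Q$ always occurs and the bound in (i) tends to zero. Take $\mathbf c$ to be the coordinate vector with index $\nu$. Approximating indicators by smooth functions shows that, for every $x>0$, the measure of $\{t\in\mathcal T_{\hat b}:|T_{\mathbf c}(t,\hat b)|\le x\}$ tends to $2\Phi(x)-1$ in probability.

It remains to remove the bias. Apply Lemma A.1 with the Taylor polynomial $P$, $A_0=A$ and $B_0=B$. By C4, the eigenvalues of these matrices are of order $nb$. Also $\varepsilon_P\le Cb^{p+1}$ and $EU_k^2\le Cnb$. So for a small constant $\eta_1$ and large $n$, we have $\Pr(\eta>\eta_1)\le C/(nb)$.

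The set of $t$ for which $\eta>\eta_1$ at some $b_j$, $j<J$, therefore has expected measure at most $C/(nb_{J-1})\to0$. Off this set, Lemma A.1 gives

$$|\theta^*_\nu-(\theta_P)_\nu|/\hat\Sigma_{\nu\nu}^{1/2}\le C(nb_0^{2p+3})^{1/2}\to0.$$

Since $\nu!\,b^{-\nu}(\theta_P)_\nu=\alpha^{(\nu)}(t)$, part (ii) follows. ∎

## 6. Conclusion and Discussion

We have given a distribution theory for the MLPLE and its sandwich standard error that does not rest on a limit for the exposure. At a fixed point, it suffices that two matrices can be forecast when the window opens. For an arbitrary exposure, their forecast errors on adequately exposed windows are square summable over scales. Theorem 4.4 shows that the resulting bound cannot be improved, even for exposures between $n$ and $2n$.

Theorems 4.3 and 5.1 average over time, so they do not certify the interval at one prescribed point. For that purpose one needs Theorem 4.1, or the wider intervals of Theorem 4.5. The sharpness result concerns the distance $d$, and we do not claim that the implied rate in the Kolmogorov distance is optimal. We have not treated intensities that vanish.

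## Appendix

### A.1. Pathwise expansion of the estimator

**Lemma A.1.** *Assume C1 and C2, where $A_0$ and $B_0$ may depend on the whole record. There are $\eta_0\in(0,1]$ and $C$, depending only on $p$ and $\kappa$, such that the following hold on $\{\eta\le\eta_0\}$.*

*(i) The maximizers $\hat\theta$ and $\theta^*$ exist and are unique, $\hat\Sigma$ is positive definite, and $\|\hat\Sigma-\Sigma_0\|\le C\eta\|\Sigma_0\|$.*

*(ii) We have $\|\theta^*-\theta_P\|\le C\alpha(t)\varepsilon_P$ and*

$$\Big\|\theta^*-\theta_P-A^{-1}\int\omega g(\alpha/P-1)Y\,ds\Big\|\le C\alpha(t)\varepsilon_P^2.$$

*(iii) For every $\mathbf c\neq0$, $|T_{\mathbf c}-X_{\mathbf c}|\le C\eta U_1/\sqrt v$.*

**Proof.** Rescale as in the proof of Theorem 4.1, so that $\alpha(t)=1$. Put $a=\|A_0\|$ and $m_k=\int\omega^kY\,ds$. If $\delta\le1/(2\kappa)$, the eigenvalues of $A$ are of order $a$ and those of $B$ are of order $v$. The first diagonal entries then show that $m_1$ is of order $a$ and $m_2$ is of order $v$. Since $m_2\le m_1$, we get $v\le Ca$, and hence $U_1\le Ca\eta$.

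For any $C^1$ function $\phi$ on $W$, random or not, integration by parts gives

$$\Big|\int\phi\,\omega^k\,dM\Big|\le U_k\Big(\sup_W|\phi|+\int_W|\phi'|\Big).\tag{A.1}$$

The range of $u$ contains $[0,1]$ or $[-1,0]$, so C1 implies $\|\theta_P\|\le C$. For $\gamma$ in a small fixed ball, $P_\gamma=P+g^\top\gamma$ lies in $[1/4,3]$. The factor in parentheses in (A.1) is then at most $C$ for the entries of $g/P_\gamma$ and $gg^\top/P_\gamma^2$. It is at most $C\|\gamma\|$ for the entries of $g/P_\gamma-g/P$.

Let $F(\gamma)$ and $F^*(\gamma)$ be the gradients of $\ell$ and $\ell^*$ at $\theta_P+\gamma$, and let $I(\gamma)$ and $I^*(\gamma)$ be the negative Hessians. Thus

$$F^*(\gamma)=\int\omega g(\alpha/P_\gamma-1)Y\,ds,\qquad F(\gamma)-F^*(\gamma)=\int\frac{\omega g}{P_\gamma}\,dM.$$

From (A.1) and the bound $|\alpha/P_\gamma^2-1/P|\le C(\varepsilon_P+\|\gamma\|)$, we obtain

$$\begin{aligned}
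&\|I^*(\gamma)-A\|\le Ca(\varepsilon_P+\|\gamma\|),&&\|F^*(0)\|\le Ca\varepsilon_P,\\
&\|I(\gamma)-A\|\le Ca(\eta+\|\gamma\|),&&\|F(0)\|\le Ca\eta,\\
&\|F(\gamma)-F^*(\gamma)-\xi\|\le CU_1\|\gamma\|,&&\|\xi\|\le CU_1.
\end{aligned}$$

If the ball and then $\eta_0$ are chosen small enough, the maps $\gamma+A^{-1}F(\gamma)$ and $\gamma+A^{-1}F^*(\gamma)$ send the ball into itself and contract by a factor $1/2$. Their fixed points satisfy $\|\hat\gamma\|\le C\eta$ and $\|\gamma^*\|\le C\varepsilon_P$. They are stationary points of concave functions with nonsingular Hessians, so they give the unique global maximizers. Expanding $F^*(\gamma^*)=0$ about zero proves (ii).

The same bounds, with (A.1) for $k=2$, give $\hat I=A_0+O(a\eta)$ and $\hat S=B_0+O(v\eta)$. The eigenvalues of $\Sigma_0$ are of order $v/a^2$, so (i) follows.

Let $\bar I=A_0+O(a\eta)$ be the average of $I$ on the segment from $\gamma^*$ to $\hat\gamma$. Then

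$$\bar I(\hat\gamma-\gamma^*)=F(\gamma^*)-F^*(\gamma^*)=\xi+O(U_1\varepsilon_P).$$

Hence $\hat\theta-\theta^*=A_0^{-1}\xi+O(\eta U_1/a)$. Together with (i) and $|X_{\mathbf c}|\le CU_1/\sqrt v$, this proves (iii). ∎

### A.2. Normal approximation of a stochastic integral

The next lemma is a continuous time form of Lindeberg's argument.

**Lemma A.2.** *Let $h$ be predictable and vanish up to time $\min W$, and let $|h|\le h_0$ for a $\mathcal G$-measurable $h_0$. Put $X_s=\int_0^sh\,dM$ and $V_s=\int_0^sh^2\alpha Y\,dr$. For $f\in\mathcal C$,*

$$|E\{f(X_1)\mid\mathcal G\}-Ef(Z)|\le h_0/6+3E(|V_1-1|\wedge1\mid\mathcal G).$$

**Proof.** All expectations are conditional on $\mathcal G$. Let $\sigma$ and $\tau$ be the first times at which the continuous process $V$ reaches 1 and 2, each truncated at time 1.

For $0\le y\le1$ put $\psi(y,x)=\int f(x+z\sqrt{1-y})\,d\Phi(z)$. Then $\psi_y=-\psi_{xx}/2$, and the first three $x$-derivatives of $\psi$ are bounded by 1. Up to time $\sigma$, the process $\psi(V_s,X_s)$ is a square integrable martingale plus a drift with density

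$$\{\psi(V_s,X_{s-}+h)-\psi-h\psi_x-h^2\psi_{xx}/2\}\,\alpha Y,$$

where the omitted arguments are $(V_s,X_{s-})$. This density is at most $h_0h^2\alpha Y/6$ in absolute value. Therefore

$$|E\psi(V_\sigma,X_\sigma)-Ef(Z)|\le h_0/6.$$

Taylor's formula and optional stopping give

$$|\psi(V_\sigma,X_\sigma)-f(X_\sigma)|\le\tfrac12(1-V_1)_+,$$

$$|E\{f(X_\tau)-f(X_\sigma)\}|\le\tfrac12E(V_\tau-V_\sigma)=\tfrac12E\{(V_1-1)_+\wedge1\}.$$

Finally, $E|f(X_1)-f(X_\tau)|\le2\Pr(V_1\ge2)\le2E(|V_1-1|\wedge1)$. Adding the four bounds completes the proof. ∎

### A.3. Forecasting a nonnegative function across scales

The telescoping over scales below follows Drucker (2013) and Qiao and Valiant (2019). The use of a logarithm to control relative oscillations is familiar from the theory of weights (Fefferman, Kenig, and Pipher (1991); Buckley (1993)).

**Lemma A.3.** *Let $y\ge0$ be integrable on $\mathbb R$ and vanish outside $[0,1]$. Let $\phi$ be Lipschitz on $[-1,1]$, and put*

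$$L(t,b)=\int_{-2}^{-1}y(t+bu)\,du,\qquad\Delta(t,b)=\frac1{L(t,b)}\int_{-1}^1\phi(u)y(t+bu)\,du-\int_{-1}^1\phi.$$

*There is a $C$ depending only on $\phi$ such that, for every $\lambda>0$,*

$$\sum_{j\ge0}\int_{\{t:\,L(t,b_j)\ge\lambda\}}\{\Delta(t,b_j)^2\wedge1\}\,dt\le C\log\Big(1+\lambda^{-1}\int y\Big).$$

**Proof.** Put $q=1+y/\lambda$, and let $q_I$ be its mean over an interval $I$. Define $G(h)=\int_{\mathbb R}\log q_{[s,s+h]}\,ds$. The integrand is nonnegative and vanishes outside an interval of length $1+h$. By Jensen's inequality, for $h\le1$,

$$0\le G(h)\le G^*:=2\log\Big(1+\lambda^{-1}\int y\Big).$$

Let $I=[t-2b,t+2b]$, and let $\langle\cdot\rangle$ denote the mean over $I$. Divide $I$ into $2^i$ equal parts, and let $\pi_i$ be the step function obtained by averaging $q/q_I$ over each part. Put $e_i(t,b)=-\langle\log\pi_i\rangle$. Since $\langle\pi_i\rangle=1$, this is a Kullback–Leibler divergence, and Pinsker's inequality gives $\langle|\pi_i-1|\rangle\le(2e_i)^{1/2}$.

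By translation invariance, $\int e_i(t,b_j)\,dt=G(4b_j)-G(4b_{j+i})$. The sum over $j$ telescopes and is at most $iG^*$. With $\mathcal E=\sum_{i\ge1}2^{-i}e_i$, it follows that

$$\sum_{j\ge0}\int\mathcal E(t,b_j)\,dt\le2G^*.\tag{A.2}$$

Let $\psi$ be a fixed bounded function of $u\in[-2,2]$ that is Lipschitz on each quarter of that interval. Let $\psi_i$ be its step function average on the $2^i$ parts. Then $\|\psi_i-\psi_{i-1}\|_\infty\le C2^{-i}$, and $\psi_i\to\psi$ in $L^\infty$. Hence

$$|\langle\psi(q/q_I-1)\rangle|=\Big|\sum_{i\ge1}\langle(\psi_i-\psi_{i-1})(\pi_i-1)\rangle\Big|\le C\sum_{i\ge1}2^{-i}e_i^{1/2}\le C\mathcal E^{1/2}.$$

Apply this to $\psi=1_{[-2,-1)}$, and to the mean zero function $\psi=\phi1_{[-1,1]}-(\int\phi)1_{[-2,-1)}$. We obtain

$$\Big|\frac{\lambda+L}{\lambda q_I}-1\Big|\le C_1\mathcal E^{1/2},\qquad\frac{L|\Delta|}{\lambda q_I}\le C_1\mathcal E^{1/2},$$

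with $C_1$ depending only on $\phi$.

Suppose $L\ge\lambda$. If $C_1\mathcal E^{1/2}\le1/2$, then $\lambda q_I\le4L$, and so $|\Delta|\le4C_1\mathcal E^{1/2}$. Otherwise $1\le4C_1^2\mathcal E$. In both cases $\Delta^2\wedge1\le16C_1^2\mathcal E$, and (A.2) completes the proof. ∎
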